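\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\wt}{\widetilde{w}}
\newcommand{\Zt}{\widetilde{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\ndp}{dp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\logit}{logit}

\begin{document}

\title{Exact capacitated domination: a sharp threshold for approximate counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The Nash subgraphs of a capacitated graph describe the equilibria of a public goods game with limited sharing. Gutin, Neary and Yeo asked for the complexity of counting them. We give a sharp threshold for approximate counting when every vertex has the same fixed capacity $k\ge1$. Fix $\nu>1$ and $0\le\sigma<1$, and consider the graphs whose order $n$, minimum degree $\delta$ and maximum degree $\Delta$ satisfy $n\le\delta^{\nu}$ and $\Delta-\delta<\delta^{\sigma}$. If $\nu+2\sigma<3$, there is a fully polynomial randomised approximation scheme. If $\nu+2\sigma>3$, then for some $c>0$ no polynomial-time randomised algorithm achieves even a factor $\exp(n^c)$, unless {\sf NP}={\sf RP}. For regular graphs, the transition therefore occurs at degree $n^{1/3+o(1)}$.
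\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a network in which every player needs access to a costly good, and a player who buys the good shares it with a prescribed number of neighbours, called her capacity. In equilibrium the players split into a set $D$ of buyers and a set $P$ of free riders. Every buyer shares only with members of $P$, and every member of $P$ is served. The resulting bipartite graph is a {\it Nash subgraph}. \citet{GGHN} introduced this model and proved that a Nash subgraph always exists.

\citet{GNY} studied when the model makes a single prediction. They showed that uniqueness of the Nash subgraph can be tested in polynomial time, while uniqueness of the set $D$ is {\sf co-NP}-complete for each constant capacity $k\ge2$. They also noted that there can be exponentially many Nash subgraphs, and their first open question asks how hard it is to count them.

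When capacities equal degrees, Nash subgraphs correspond to maximal independent sets, which are hard to count both exactly \citep{Vadhan} and approximately \citep{GGL}. This tells us nothing about the situation for which the model was designed, where a player has many neighbours and can serve only a few. We therefore fix an integer $k\ge1$ and study the following problem.

\medskip
{\sc Nash Subgraph Counting}: {\em given a graph $G$ in which every vertex has capacity $k$, compute the number $\ndp(G)$ of its Nash subgraphs}.
\medskip

Let $n$, $\delta$ and $\Delta$ be the order, minimum degree and maximum degree of $G$. For constants $\nu>1$ and $0\le\sigma<1$, let
\[
\cG(\nu,\sigma)=\{G \mid n\le\delta^{\nu}\text{ and }\Delta-\delta<\delta^{\sigma}\}.
\]
We prove a dichotomy that holds for every $k\ge1$. If $\nu+2\sigma<3$, the problem has a fully polynomial randomised approximation scheme (FPRAS) on $\cG(\nu,\sigma)$. If $\nu+2\sigma>3$, then for some $c>0$ it cannot be approximated on this class within a factor $\exp(n^c)$, unless {\sf NP}={\sf RP}. The case $\sigma=0$ is that of regular graphs. For each small fixed $\eps>0$, there is an FPRAS for regular graphs of degree at least $n^{1/3+\eps}$, whereas the problem is hard for regular graphs of degree at least $n^{1/3-\eps}$.

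The same threshold decides whether degrees alone predict a typical equilibrium. When $\nu+2\sigma<3$, almost every Nash subgraph gives every player $(1+o(1))\delta/\ln\delta$ free-riding neighbours. When $\nu+2\sigma>3$, the class contains graphs in which some player has at least $\delta-1$ free-riding neighbours in almost every Nash subgraph.

The location of the threshold has a simple explanation. The relevant marginal probabilities satisfy a system of mean-field equations, up to an error of about $(\Delta-\delta+1)/\delta$ at each vertex. The equations are stable in the Euclidean norm, and an error of norm about $\sqrt\delta$ is needed to disturb a whole neighbourhood. So nothing is disturbed while $n(\Delta-\delta+1)^2$ is much smaller than $\delta^3$. For the converse, we build a graph that collects the errors of many vertices and focuses them on a few, with little loss of Euclidean norm. In a regular graph the errors come from a small discrepancy between vertices inside and outside large cliques.

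We know of no earlier approximation scheme for counting Nash subgraphs. Subsequent algorithmic work on the game concerns existence, computation and efficiency of equilibria in directed networks \citep{DGJNY}. In approximate counting, the best-known sharp threshold is the tree uniqueness threshold for independent sets \citep{Weitz,Sly}. Large degrees are known to help in other problems, giving an FPRAS at linear degree \citep{DFJ} or a mean-field estimate within a factor $e^{o(n)}$ \citep{BM}.

Our main external tool is a mixing criterion of \citet{CCCYZ}, which can also be obtained by the Bochner method of \citet{BCDP}; see \citet{GJMPPS}. The second-order mean-field equations below are in the spirit of \citet{TAP}. The last step of our reduction uses the standard link between antiferromagnetic interactions and maximum cuts \citep{JS}.

Section~\ref{sec:prel} contains definitions and tools. In Section~\ref{sec:model} we replace $\ndp(G)$ by the partition function of a rapidly mixing model, and in Section~\ref{sec:mf} we study the marginals of that model. The algorithm is in Section~\ref{sec:easy} and the hardness result in Section~\ref{sec:hard}. Section~\ref{sec:conc} lists some open questions.

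\section{Preliminaries}\label{sec:prel}

Graphs are finite and simple. Since $n\le\delta^\nu$ in our classes, we may assume that $\delta$ is large, and in particular that $\delta\ge k$.

\begin{definition}
A {\em Nash subgraph} of $G=(V,E)$ is a triple $(D,P;E')$, where $D$ and $P$ partition $V$ and $E'\subseteq E$ is a set of edges between $D$ and $P$, such that each vertex of $D$ meets exactly $k$ edges of $E'$ and each vertex of $P$ meets at least one.
\end{definition}

An FPRAS is a randomised algorithm that, given an instance and $\eps'>0$, achieves relative error $\eps'$ with probability at least $3/4$, in time polynomial in $n$ and $1/\eps'$. Inverse-polynomial precision suffices for all the real numbers used by our algorithms, and we ignore rounding.

We write $\logit q=\ln(q/(1-q))$ and $F(a)=\binom ak-1$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_{\rm F}$. Asymptotic notation refers to a degree parameter $d\to\infty$, and $\Ot$ hides powers of $\ln d$.

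\begin{lemma}\label{lem:ie}
For all real numbers $y_v$, $v\in V$,
\[
\sum_{(D,P;E')}\ \prod_{v\in P}y_v=\sum_{Q\subseteq V}\ \prod_{v\in Q}y_v\prod_{v\notin Q}\left(\binom{|N(v)\cap Q|}{k}-y_v\right).
\]
In particular, $\ndp(G)=\sum_{Q\subseteq V}\prod_{v\notin Q}F(|N(v)\cap Q|)$.
\end{lemma}
\begin{proof}
By inclusion--exclusion, the number of Nash subgraphs with a given set $P$ is
$\sum_{Q\subseteq P}(-1)^{|P\setminus Q|}\prod_{v\notin P}\binom{|N(v)\cap Q|}{k}$.
Multiply by $\prod_{v\in P}y_v$ and sum over $P\supseteq Q$ for each $Q$.
\end{proof}

For a function $\Gamma$ on $\{0,1\}^V$, let $\nabla_v\Gamma(x)$ be its value with $x_v$ set to $1$ minus its value with $x_v$ set to $0$. For a positive probability distribution $\mu$ on $\{0,1\}^V$, put
\[
\lambda_v=\nabla_v\ln\mu,\qquad H_{uv}=\nabla_u\lambda_v,\qquad m_v=1/(1+e^{-\lambda_v}).
\]
Thus $H_{vv}=0$, and $m_v$ is the probability that $x_v=1$ given the other coordinates. The Glauber dynamics repeatedly resamples a uniformly chosen coordinate from this conditional distribution. The following is a special case of Theorem~1.9 and inequality~(7) of \citet{CCCYZ}.

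\begin{theorem}\label{thm:gap}
Let $0<r\le1/4$. Suppose that for every $x$ we have $e^{\lambda_v(x)}\le r$ for all $v$, and that the matrix $(e^{H_{uv}(x)}-1)$ indexed by $\{v\mid x_v=0\}$ has no eigenvalue greater than $1/(2r)$. Then the Glauber dynamics for $\mu$ has spectral gap at least $1/(2(1+r)n)$.
\end{theorem}

We need three standard consequences. The argument for (b) follows \citet{AS}, and that for (c) follows \citet{JVV}.

\begin{lemma}\label{lem:tools}
Let $\mu$ satisfy the hypotheses of Theorem~\ref{thm:gap}.
\begin{description}
\item[(a)] $\Var\Gamma\le\sum_v\E(\nabla_v\Gamma)^2$ for every $\Gamma$.
\item[(b)] If $|\nabla_v\Gamma|\le b_v$ for all $v$, where $b\ne0$, then $\E\exp\big(|\Gamma-\E\Gamma|/(2\|b\|)\big)\le4$.
\item[(c)] If $\mu$ is proportional to an efficiently computable function $\wt$, then $\mu$ can be sampled in polynomial time with inverse-polynomial total variation error, and $\sum_x\wt(x)$ has an FPRAS.
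\end{description}
\end{lemma}
\begin{proof}
The spectral gap gives $\Var\Gamma\le2(1+r)\sum_v\E[m_v(1-m_v)(\nabla_v\Gamma)^2]$. As $m_v\le r$, (a) follows.

For (b), assume that $\|b\|=1$ and $\E\Gamma=0$, and put $\varphi(t)=\E e^{t\Gamma}$. Applying (a) to $e^{t\Gamma/2}$ gives $(1-t^2)\varphi(t)\le\varphi(t/2)^2$ for $|t|\le1/2$. By iteration, $\varphi(\pm1/2)\le\prod_{j\ge0}(1-4^{-j-1})^{-2^j}<2$.

For (c), run the dynamics from the zero vector, which has probability at least $2^{-n}$. The hypotheses survive conditioning coordinates to be $0$. We can therefore estimate the probabilities $\mu(x_i=0\mid x_1=\dots=x_{i-1}=0)$, each of which is at least $1/2$. Their product is $\wt(0)/\sum_x\wt(x)$.
\end{proof}

\section{A Rapidly Mixing Model for Nash Subgraphs}\label{sec:model}

The sum in Lemma~\ref{lem:ie} has terms of both signs, so Theorem~\ref{thm:gap} does not apply to it. In this section we alter the terms in which some vertex has unusually few neighbours in $Q$.

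For real $a\ge\sqrt d$, let $g(a)=\ln F(a)$. For each fixed $j\ge1$,
\[
g^{(j)}(a)=(-1)^{j-1}(j-1)!\,k\,a^{-j}\,(1+O(1/a)).
\]
Define
\[
\Phi_d(q)=\logit q+g(dq)-d(1-q)g'(dq).
\]
On $[1/(2\ln d),2/\ln d]$ we have $\Phi_d(q)=k\ln d-k/q+O(\ln\ln d)$ and $\Phi_d'(q)\sim k/q^2$. So $\Phi_d$ has a unique root $p$ in this interval, and $p\sim1/\ln d$. Put $\eta=p^{1/3}$.

The algorithm only needs the next definition with zero offsets and $W=\emptyset$. The general form is used in the reduction.

\begin{definition}
A {\em system} is a graph on $n\le d^4$ vertices, together with integer {\em offsets} $o_v\ge0$ and a vertex set $W$, such that $|N(v)|+o_v\le(1+p)d$ and $|N(v)\cap W|\le2pd$ for all $v$. The {\em centre} $c_v$ of $v$ is $pd/10$ if $v\in W$, and $pd$ otherwise.
\end{definition}

Fix a system with adjacency matrix $A$, and put $T=A/d$. Define
\[
a_v=a_v(x)=o_v+(Ax)_v,\qquad w(x)=\prod_{v:\,x_v=0}F(a_v).
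\]
If all offsets are zero, then $\sum_xw(x)=\ndp(G)$.

Fix a constant $C_0\ge1$. For a centre $c$, choose a non-decreasing function $\chi$ and a non-increasing function $\omega$ such that
\[
\chi=\begin{cases}0&\text{on }[0,(1-4\eta)c],\\ \eta^2&\text{on }[(1-3\eta)c,(1-2C_0p)c],\\ 1&\text{on }[(1-C_0p)c,\infty),\end{cases}
\qquad
\omega=\begin{cases}1&\text{on }[0,(1-2\eta)c],\\ 0&\text{on }[(1-\eta)c,\infty).\end{cases}
\]
We fill the gaps with rescaled copies of a fixed polynomial, so that both functions are $C^3$. Define $f_0$, $f_1$ and $h=f_0-f_1$ on $[0,\infty)$ by
\[
f_0''=\chi g'',\qquad f_1'=\omega f_0',\qquad f_0=g\ \text{ and }\ f_1=0\ \text{ on }[(1-C_0p)c,\infty),
\]
where $\chi g''$ means $0$ when $\chi=0$. These functions have the following properties.
\begin{description}
\item[(F1)] Both $f_0$ and $f_1$ are concave, $0\le f_1'\le f_0'\le g'(c)+O(1/d)$, and $h\ge f_0\ge g(c)-2k$. Their $j$th derivatives are $\Ot(d^{-j})$ for $1\le j\le4$.
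\item[(F2)] If $|a-a'|\le2$, then $h'(a)^2\le O(\eta^{-2})\,|f_0''(a')|$.
\item[(F3)] We have $f_1\ge-2k$, and $f_1(a)=0$ for $a\ge(1-\eta)c$. Every integer $a\ge0$ satisfies $|F(a)|\le e^{f_0(a)}$. If $a\le(1-\eta/2)c$, then $|F(a)|\le e^{f_0(a)-\eta^2/10}$.
\end{description}
Indeed, $\int_0^c\chi|g''|=O((p+\eta^3)/c)=O(1/d)$, which gives the bound on $f_0'$ and hence the lower bounds on $f_0$ and $f_1$. The function $f_1'$ is non-increasing because it is a product of non-negative non-increasing functions. For (F2), note that $h'(a)\ne0$ only if $a>(1-2\eta)c$, and then $h'(a)=O(1/a)$ and $\chi(a')\ge\eta^2$. For (F3), the function $f_0-g$ is convex, non-negative and non-increasing on $[\sqrt d,\infty)$, and its value at $(1-\eta/2)c$ is $(1+o(1))k\eta^2/8$. For $a\le\sqrt d$, use $|F(a)|\le d^{k/2}$ and (F1).

Let $f_{v,0}$, $f_{v,1}$ and $h_v$ be the functions belonging to the centre $c_v$. Our model is
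\[
\wt(x)=\exp\Big(\sum_vf_{v,x_v}(a_v)\Big),\qquad \Zt=\sum_x\wt(x),\qquad \mu=\wt/\Zt.
\]
Expectations are taken under $\mu$. Call $x$ {\em good} if $a_v\ge(1-C_0p)c_v$ for all $v$. For good $x$ we have $w(x)=\wt(x)$.

\begin{lemma}\label{lem:mix}
The distribution $\mu$ satisfies the hypotheses of Theorem~\ref{thm:gap} with $r=O(p)$. Furthermore, $|H_{uv}|\le\Ot(1)\,(T+T^2)_{uv}$.
\end{lemma}
\begin{proof}
Write $\partial f(a)=f(a+1)-f(a)$. Then
\begin{equation}\label{eq:lambda}
\lambda_v=-h_v(a_v)+\sum_{u\in N(v)}\partial f_{u,x_u}(a_u-x_v),
\end{equation}
and, for $u\ne v$,
\begin{equation}\label{eq:H}
H_{uv}=\sum_{z\in N(u)\cap N(v)}\partial^2f_{z,x_z}(a_z-x_u-x_v)-A_{uv}\big(\partial h_u(a_u-x_v)+\partial h_v(a_v-x_u)\big).
\end{equation}
The bound on $|H_{uv}|$ follows from (F1). Each summand in \eqref{eq:lambda} is $O(1/(pd))$, so any $O(pd)$ of them contribute $O(1)$. By (F1) and the definition of a system,
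\[
\lambda_v\le-g(pd)+d(1-p)g'(pd)+O(1)=\logit p+O(1).
\]

Let $y$ be a vector with $y_v=0$ whenever $x_v=1$. By \eqref{eq:H},
\[
y^{\top}Hy=\sum_z\Big[\partial^2f_{z,x_z}(a_z)(Ay)_z^2-2\,\partial h_z(a_z)\,y_z(Ay)_z\Big]+\Ot(1/d)\|y\|^2,
\]
where the last term accounts for the diagonal. If $x_z=1$, the bracket is non-positive by concavity. If $x_z=0$, completing the square and using (F2) bounds it by $O(\eta^{-2})y_z^2$. The matrix $(e^{H_{uv}}-1-H_{uv})$ has absolute row sums $\Ot(1/d)$. So the eigenvalues in Theorem~\ref{thm:gap} are at most $O(p^{-2/3})=o(1/p)$.
\end{proof}

We next show that the altered terms cannot dominate the original sum. Let
\[
I_1=\{v\mid x_v=1,\ a_v<(1-\eta)c_v\},\qquad I_0=\{v\mid x_v=0,\ a_v\le(1-\eta/2)c_v\},
\]
and put $\Xi(x)=\exp(2k|I_1|-\eta^2|I_0|/10)$. By (F3), $|w|\le\Xi\,\wt$.

\begin{lemma}\label{lem:second}
We have $\E\,\Xi^2\le3$. If $x$ is good with probability $1-o(1)$, then both $\sum_xw(x)$ and $\sum_x|w(x)|$ equal $(1+o(1))\Zt$.
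\end{lemma}
\begin{proof}
Let $R$ be a uniformly random vertex subset, independent of $x$. Put
\[
\hat a_v=o_v+2\sum_{u\in N(v)\cap R}x_u,\qquad B=\{v\notin R\mid\hat a_v\le(1-3\eta/4)c_v\}.
\]
Fix $x$. By Hoeffding's inequality, with probability $1-o(1)$ we have $|\hat a_v-a_v|\le\eta c_v/4$ for all $v$. With probability at least $1/2$ we have $|I_1\setminus R|\ge|I_1|/2$. If both events occur, then $I_1\setminus R\subseteq B$, and every $v\in B$ with $x_v=0$ lies in $I_0$. Thus
\[
\Xi(x)^2\le3\,\E_R\prod_{v\in B}\exp\big(8kx_v-\eta^2(1-x_v)/5\big).
\]
Now average over $x$, conditioning first on $R$ and the coordinates in $R$. These determine $B$. By Lemma~\ref{lem:mix}, the remaining coordinates are stochastically dominated by independent variables with mean $O(p)$. So the product has conditional expectation at most $(O(p)+e^{-\eta^2/5})^{|B|}$. This is at most $1$, since $p=o(\eta^2)$.

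The second statement follows by applying the Cauchy--Schwarz inequality on the event that $x$ is not good.
\end{proof}

\section{Mean-Field Equations}\label{sec:mf}

To apply Lemma~\ref{lem:second} we must locate the vector $\bar q=\E x$ and the means $\bar a_v=a_v(\bar q)$. For $q\in(0,1)^V$, write $\phi_u=(1-q_u)f_{u,0}+q_uf_{u,1}$ and define the {\em residual}
\[
\rho_v(q)=\logit q_v+h_v(a_v(q))-\sum_{u\in N(v)}\phi_u'(a_u(q)).
\]
The mean-field equations are $\rho(q)=0$. For a $d$-regular graph with zero offsets and $W=\emptyset$, the constant vector $p\one$ is a solution. We first show that the equations are stable, and then that $\bar q$ nearly solves them.

\begin{lemma}\label{lem:stable}
If $q,q'\in(0,p^{3/4}]^V$, then $\|q-q'\|\le\|\rho(q)-\rho(q')\|$.
\end{lemma}
\begin{proof}
The quadratic form of the Jacobian of $\rho$ at $q$ is
\[
\sum_v\Big[\frac{y_v^2}{q_v(1-q_v)}+2h_v'\,y_v(Ay)_v-\phi_v''\,(Ay)_v^2\Big].
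\]
As $-\phi_v''\ge|f_{v,0}''|/2$, (F2) shows that this is at least $(p^{-3/4}-O(p^{-2/3}))\|y\|^2\ge\|y\|^2$. Integrating along the segment from $q'$ to $q$ gives $\langle\rho(q)-\rho(q'),q-q'\rangle\ge\|q-q'\|^2$.
\end{proof}

Note that $\bar q$ lies in this domain, since $\bar q_v=O(p)$.

\begin{lemma}\label{lem:expand}
With all derivatives evaluated at $q=\bar q$,
\begin{align*}
\rho_v(\bar q)={}&(\tfrac12-\bar q_v)\Var\lambda_v-\tfrac12h_v''\Var a_v+\Ot(d^{-3/2})\\
&+\sum_{u\in N(v)}\Big[(\tfrac12-\bar q_v)\phi_u''+\tfrac12\phi_u'''\Var a_u-\bar q_u(1-\bar q_u)h_u''\Cov(\lambda_u,a_u)\Big].
\end{align*}
In particular, $\rho_v(\bar q)=\Ot(1/d)$.
\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:tools}(b) and~\ref{lem:mix}, the variable $a_v$ has exponential tails about its mean at scale $O(\sqrt d)$. The same holds for $\lambda_v$ and $m_v$ at scale $\Ot(d^{-1/2})$.

We have $\bar q_v=\E m_v$, and each derivative of the logistic function is bounded by a constant multiple of the function itself. Taylor expansion at $\E\lambda_v$ therefore gives
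\begin{align}
\logit\bar q_v&=\E\lambda_v+(\tfrac12-\bar q_v)\Var\lambda_v+\Ot(d^{-3/2}),\label{eq:logit}\\
m_v&=\bar q_v+\bar q_v(1-\bar q_v)(\lambda_v-\E\lambda_v)+\Ot(1/d),\label{eq:m}
\end{align}
where the error in \eqref{eq:m} is measured in $L^2(\mu)$.

We compute $\E\lambda_v$ from \eqref{eq:lambda}. First, $\E h_v(a_v)=h_v(\bar a_v)+\frac12h_v''\Var a_v+\Ot(d^{-3/2})$. Next, with $f=f_{u,x_u}$ and derivatives taken at $\bar a_u$,
\[
\partial f(a_u-x_v)=f'+(a_u-\bar a_u)f''+\tfrac12(a_u-\bar a_u)^2f'''+(\tfrac12-x_v)f''
\]
up to an error with expected absolute value $\Ot(d^{-5/2})$. Here $f=f_{u,0}-x_uh_u$. Neither $a_u$ nor $x_v$ involves the coordinate $x_u$, so we may replace $x_u$ by $m_u$ when taking expectations. By \eqref{eq:m}, the expectation is $\phi_u'$ plus the bracket in the statement, with error $\Ot(d^{-5/2})$. Summing over $u$ and using \eqref{eq:logit} gives the formula. The final bound follows from (F1).
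\end{proof}

For hardness on regular graphs we need the terms of order $1/d$ explicitly. Put $g_j=g^{(j)}(pd)$ and $\tau=p(1-p)$. For $0\le t\le2d$, define
\begin{gather*}
\gamma_t=2g_1-(1-p)g_2t,\qquad M_j(t)=\frac{\gamma_t^{\,j}\,t\tau}{1+t\tau\gamma_t}+\gamma_0^{\,j}(d-t)\tau,\\
\alpha(t)=(\tfrac12-p)M_2(t)-\tfrac12g_2M_0(t),\\
\beta(t)=d\big[(\tfrac12-p)(1-p)g_2+\tfrac12(1-p)g_3M_0(t)+\tau g_2M_1(t)\big].
\end{gather*}
Both $\alpha$ and $\beta$ are $\Ot(1/d)$, and their derivatives are $\Ot(d^{-2})$. We have $M_j(1)\sim pd\,(2k/(pd))^j$ and $M_j(d)\sim\gamma_d^{\,j-1}$, where $\gamma_d\sim k/(p^2d)$. Substitution gives
\begin{equation}\label{eq:discrepancy}
\alpha(1)+\beta(1)\sim\frac{k}{2p^2d},\qquad \alpha(d)+\beta(d)=o\Big(\frac1{p^2d}\Big).
\end{equation}

Given a partition of the vertices into cliques, possibly of size one, let $t_v$ be the size of the clique containing $v$. Let $A'$ be the adjacency matrix of the edges joining different cliques, and put
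\[
\rho^*_v=\alpha(t_v)+\frac1d\sum_{u\in N(v)}\beta(t_u).
\]

\begin{lemma}\label{lem:explicit}
Suppose that $n\le d^{3.01}$, $|W|\le d^2$ and $\|AA'\|_{\rm F}^2\le d^{5.7}$, and that every vertex outside $W$ has degree $d$ and offset $0$. Then $\|\rho(\bar q)-\rho^*\|^2=\Ot(d^{0.7})$.
\end{lemma}

The proof evaluates the variances in Lemma~\ref{lem:expand} and is given in Appendix~\ref{app}.

\section{Complexity of Counting Below the Threshold}\label{sec:easy}

\begin{theorem}\label{thm:easy}
Fix $k\ge1$, $\nu>1$ and $0\le\sigma<1$ with $\nu+2\sigma<3$. Then {\sc Nash Subgraph Counting} has an FPRAS on $\cG(\nu,\sigma)$. Furthermore, in all but an $o(1)$ fraction of the Nash subgraphs of a graph in this class, every vertex has $(1+o(1))\delta/\ln\delta$ neighbours in $P$.
\end{theorem}
\begin{proof}
Let $d=\delta$ and $C_0=1$, and regard $G$ as a system with zero offsets and $W=\emptyset$. All degrees are within $d^\sigma$ of $d$, so $\rho_v(p\one)=\Ot(d^{\sigma-1})$. Lemmas~\ref{lem:stable} and~\ref{lem:expand} give $\|\bar q-p\one\|=\Ot(\sqrt n\,d^{\sigma-1})$. Hence, for every $v$,
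\[
|\bar a_v-pd|\le d^\sigma+\sqrt{2d}\,\|\bar q-p\one\|=\Ot\big(d^{(\nu+2\sigma-1)/2}\big).
\]
The exponent is less than $1$. By Lemma~\ref{lem:tools}(b) and a union bound, $x$ is good with probability $1-o(1)$.

By Lemma~\ref{lem:ie}, $\ndp(G)=\Zt\cdot\E[w/\wt]$. The first factor has an FPRAS by Lemma~\ref{lem:tools}(c). By Lemma~\ref{lem:second}, the variable $w/\wt$ has mean $1+o(1)$ and second moment at most $3$. So $O(1/\eps'^2)$ independent samples from $\mu$ estimate the second factor with relative error $\eps'$. Approximate samples can be coupled to agree with all of these with probability $0.99$. This gives the FPRAS.

For the second statement, fix a vertex $u$ and let $\vartheta=\pm1/(8\sqrt d)$. Apply Lemma~\ref{lem:ie} with $y_v=e^\vartheta$ on $N(u)$ and $y_v=1$ elsewhere. At most $2d$ of the factors $F(a_v)$ change, each by at most $d^{-1/2}$, while the upper bounds for them in (F3) are $\Omega(pd)$. So each term has absolute value at most $(1+o(1))\,\Xi\,\wt\,e^{\vartheta a_u}$. By Cauchy--Schwarz and Lemmas~\ref{lem:tools}(b) and~\ref{lem:second}, the average of $\exp(\vartheta(|N(u)\cap P|-\bar a_u))$ over all Nash subgraphs is $O(1)$. Markov's inequality and a union bound now show that almost all of them satisfy $\big||N(u)\cap P|-\bar a_u\big|\le d^{2/3}$ for every $u$.
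\end{proof}

\section{Complexity of Counting Above the Threshold}\label{sec:hard}

We reduce from {\sc Max-Cut} on cubic graphs, which is {\sf NP}-hard to approximate within some constant factor greater than $1$ \citep{AK,BK}. The reduction is short once we have a supply of vertices that are almost always in $P$. We call these {\em sinks}. Most of the work lies in creating sinks in a graph that is regular or nearly so.

\begin{theorem}\label{thm:hard}
Fix $k\ge1$, $\nu>1$ and $0\le\sigma<1$ with $\nu+2\sigma>3$. There is a constant $c>0$ such that, unless {\sf NP}={\sf RP}, no polynomial-time randomised algorithm approximates $\ndp(G)$ within a factor $\exp(n^c)$ on $\cG(\nu,\sigma)$. Furthermore, the class contains arbitrarily large graphs in which some vertex has at least $\delta-1$ neighbours in $P$ in all but an $o(1)$ fraction of the Nash subgraphs.
\end{theorem}

\begin{proof}
Decreasing $\sigma$ slightly if necessary, assume that it is rational. Choose a rational $\eps>0$ such that $82\eps$ is smaller than $0.01$, $1-\sigma$ and $\nu+2\sigma-3$, and also smaller than $\sigma$ if $\sigma>0$. Let $J$ be a cubic graph whose order $|J|$ is large. Let $d$ be the least even integer with $d\ge|J|^{5/\eps}$, and put $s=2\lfloor d^\sigma/4\rfloor$. All degrees in our graph will be $d$ or $d+s$. Note that $s=0$ if $\sigma=0$.

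We first design an approximate solution of the equations $\rho(q)=\rho^*$, and then build the graph around it.

\medskip
\noindent{\bf The states.}
A {\em state} is a pair $z=(q,\ell)$. Here $q$ is the intended marginal of a vertex, and $\ell/d$ is its intended contribution to the log-odds of each neighbour. Let $a(z)$ be the solution of $d(1-q)g'(a)=\ell$, and define
\[
\Psi(z)=\big(a(z)/d,\ \logit q+g(a(z))-\alpha(1)-\beta(1)\big).
\]
Informally, a vertex outside the large cliques can have state $z$ if the average state of its neighbours is $\Psi(z)$.

Define $p_0$ and $p_1$ near $p$ by $\Phi_d(p_0)=\alpha(1)+\beta(1)$ and $\Phi_{d+s}(p_1)=\alpha(d)+\beta(d)$. Put $\ell_0=d(1-p_0)g'(dp_0)\sim k/p$. Then $(p_0,\ell_0)$ is a fixed point of $\Psi$. We identify a state with the complex number
\[
z=(q/p_0-1)+\mathrm{i}\sqrt{p/k}\,(\ell-\ell_0).
\]
This identification is affine and puts the fixed point at $0$.

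On the disc $|z|\le p^{1/3}$, the partial derivatives of $a(z)/(dp_0)$ with respect to $q/p_0$ and $\ell$ are $O(p)$ and $-(1+o(1))p/k$. Those of the second coordinate of $\Psi$ are $1+o(1)$ and $O(p)$. Consequently,
\begin{equation}\label{eq:rotate}
\Psi(z)=(\mathrm{i}+o(1))\sqrt{p/k}\;z\qquad\text{for }|z|\le p^{1/3}.
\end{equation}

The vertices in large cliques will have the state
\[
\zeta_0=\big(p_1,\ d(1-p_1)g'((d+s)p_1)+\beta(d)-\beta(1)\big).
\]
If $\sigma=0$, then \eqref{eq:discrepancy} gives $p_0-p_1\sim1/(2d)$. If $\sigma>0$, then $p_1-p_0=O(p^2s/d)$, and the second coordinate of $\zeta_0$ is $\ell_0(1-(1+o(1))s/d)$. In both cases,
\[
|\zeta_0|=d^{\sigma-1+o(1)}.
\]
The definition of $\Psi$ can be solved in turn for $a$, $q$ and $\ell$, which gives an inverse that is $\Ot(1)$-Lipschitz near $0$. Put $\zeta_j=\Psi^{-1}(\zeta_{j-1})$ for $j=1,2,3$. By \eqref{eq:rotate}, the four points $\zeta_j$ have increasing moduli $d^{\sigma-1+o(1)}$, and their arguments advance by $-\pi/2+o(1)$. Their convex hull therefore contains the disc of radius $|\zeta_0|/2$ about $0$.

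Let $z_0$ be the state with $q=p$ and $a(z_0)=pd/9$. Define
\begin{equation}\label{eq:chain}
z_1=\Psi(z_0),\qquad p\,z_{i-1}+(1-p)z_{i+1}=\Psi(z_i)\quad(i\ge1).
\end{equation}
We have $|z_0|=O(p^{-1/2})$. The state $z_1$ has $q=p/9$ and $\ell=\ell_0+O(1)$, so $|z_1|=O(1)$ and $a(z_1)=(1+O(p))pd$. It follows that $|\Psi(z_1)|$ and $|z_2|$ are $O(\sqrt p)$. Induction using \eqref{eq:rotate} now gives $|z_i|\le C(3\sqrt p)^{i-1}$ for all $i$ and a constant $C$.

Let $r$ be the least integer with $C(3\sqrt p)^r\le|\zeta_0|/2$. Then $r=O(\ln d/\ln\ln d)$ and $p^{-r}=d^{2-2\sigma+o(1)}$. We can write $z_{r+1}$ as a convex combination
\[
z_{r+1}=\pi_0\zeta_0+\pi_1\zeta_1+\pi_2\zeta_2+\pi_3\zeta_3.
\]
Every state above other than $z_0$ has $\ell=\ell_0+O(1)$, and hence $a(z)=(1+O(p))pd$. None of the states depends on $C_0$. We choose $C_0$ so that $a(z)\ge(1-C_0p/2)pd$ for all of them other than $z_0$.

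\medskip
\noindent{\bf The construction.}
For an integer $k'>k$ and $j=0,1,2$, put
\[
\psi_j=\ln\Big(\binom{k'+j}{k}+e^k-1+\one_{\{k=1\}}\Big).
\]
As $k'\to\infty$, the difference $e^{2\psi_1}-e^{\psi_0+\psi_2}$ is $\Theta(k'^{\,2k-2})-O(k'^{\,k-2})$. Fix $k'$ so that $\psi=\psi_1-(\psi_0+\psi_2)/2$ is positive. Let $m=\lfloor2g(d)/(3(\psi_2-\psi_0))\rfloor=\Theta(\ln d)$.

To {\em deal} a list of half-edges to a vertex set means to join them to its vertices in cyclic order. Half-edges at the same vertex are listed consecutively. No parallel edges arise provided that no vertex has more half-edges than there are recipients. We build $G$ in four steps.

\begin{enumerate}
\item {\em The core.} Start with the vertices of $J$. For each edge of $J$, add $m$ {\em connectors} adjacent to both of its ends. Give each connector $d-2-k'$ private neighbours, called {\em fillers}.

\item {\em The sinks.} Suppose that $M$ half-edges are needed to raise all degrees in the core to $d$. Deal them to a set $S$ of $\lceil2M/d\rceil=\Ot(d^{1+\eps/5})$ sinks. Each sink still needs at least $d/2$ half-edges. Deal these to a new set $V_0$ of size $d^{1+\eps}$. The numbers of sinks adjacent to the vertices of $V_0$ differ by at most one and are at most $d^{1-3\eps/4}$.

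\item {\em The layers.} Add classes $V_1,\dots,V_r$ and $R_3,R_2,R_1$ with
\[
|V_i|=|V_0|\,p^{-i}(1-p)^{i-1},\qquad |R_j|=d^{\,3-2\sigma+3^{4-j}\eps},
\]
rounded to integers. Add a class $R_0$ consisting of $\lceil d^{\,2-2\sigma+81\eps}\rceil$ disjoint cliques of a common size $t$. Insert independent random edges between $V_i$ and $V_{i+1}$ for $i<r$, between $V_r$ and each $R_j$, and between $R_j$ and $R_{j-1}$ for $j=3,2,1$.

Choose the edge probabilities in this order, so that every vertex of these classes outside $R_0$ has expected degree $d-d^{2/3}+O(1)$. The expected numbers of edges from $V_r$ to the classes $R_j$ are to be proportional to the $\pi_j$. Choose $t=(1+o(1))d$ so that the expected degree in $R_0$ is $d+s-d^{2/3}+O(1)$.

\item {\em The completion.} The target degree is $d+s$ in $R_0$ and $d$ elsewhere. With probability $1-o(1)$, each vertex has within $\Ot(\sqrt d)$ of its expected number of neighbours in each class. Assume this. Then every vertex of the classes $V_i$ and $R_j$ lacks $(1+o(1))d^{2/3}$ half-edges. The total number $M'$ of these is even, since all target degrees are even.

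List them class by class, and deal the first $d\lfloor M'/d\rfloor$ to $\lfloor M'/d\rfloor$ new vertices. Join the rest to distinct vertices of a new copy of $K_{d+1}$, and delete a perfect matching on those vertices. Let $U$ be the set of vertices added in this step.
\end{enumerate}

The graph $G$ has $\delta=d$, $\Delta=d+s$ and $n=d^{\,3-2\sigma+81\eps+o(1)}$. Thus $G\in\cG(\nu,\sigma)$.

Let $G'$ be $G$ without the core and the sinks. For $Y\subseteq S$, make $G'$ into a system by taking $W=V_0$ and $o_v=|N_G(v)\cap(S\setminus Y)|$. Denote its weight function by $w_Y$, and the partition function of its model by $\Zt_Y$. Partition $G'$ into the cliques of $R_0$ and single vertices.

Assign the state $z_i$ to the vertices of $V_i$, the state $\zeta_j$ to those of $R_j$, and the state $0$ to those of $U$. Write $(q_v^*,\ell_v)$ for the state of $v$. Put $a_v^*=(d+s)p_1$ for $v\in R_0$, and $a_v^*=a(q_v^*,\ell_v)$ otherwise. By the choice of $C_0$, we have $f_{v,0}=h_v=g$ near $a_v^*$.

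We now prove four claims. All estimates are uniform in $Y$.

\medskip
{\bf Claim A:} {\em We have $\|\rho(q^*)-\rho^*\|^2\le d^{1-\eps/2+o(1)}$, and $|a_v(q^*)-a_v^*|\le d^{1-3\eps/4+o(1)}$ for all $v$.}

\medskip
{\em Proof of Claim A:}
Write $R_4=V_r$, so that $|R_j|=d^{\,3-2\sigma+3^{4-j}\eps+o(1)}$ for $0\le j\le4$. Define
\[
\theta_v=\begin{cases}
d^{-3\eps/4}(3\sqrt p)^i&\text{if }v\in V_i,\\
d^{\sigma-1}|R_{j+1}|/|R_j|&\text{if }v\in R_j,\ j\le3,\\
d^{\sigma-1}&\text{if }v\in U.
\end{cases}
\]
These three cases contribute at most $d^{1-\eps/2+o(1)}$, $d^{1-\eps+o(1)}$ and $d^{1-\eps}$ to $\|\theta\|^2$, respectively.

We check that the average state of the neighbours of $v$ in $G'$ is within $d^{o(1)}\theta_v$ of its intended value. This value is $\zeta_0$ for $v\in R_0$, and $\Psi(q_v^*,\ell_v)$ otherwise.
\begin{itemize}
\item For $v\in V_i$, the proportions of its neighbours in the various classes are within $O(d^{-3\eps/4})$ of those prescribed by \eqref{eq:chain} and the $\pi_j$. The states involved have modulus $\Ot((3\sqrt p)^i)$.
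\item For $v\in R_j$, all but a fraction $O(|R_{j+1}|/|R_j|)$ of its neighbours lie in $R_{j-1}$, or in $R_0$ if $j=0$. The states involved have modulus at most $d^{\sigma-1+o(1)}$.
\item A vertex of $U$ has $O(1+d|X|/n)$ neighbours in each class $X$ among the $V_i$ and $R_j$. Since $|V_i|(3\sqrt p)^i$ increases with $i$, the average state of its neighbours has modulus at most $d^{\sigma-1+o(1)}$.
\end{itemize}
The degrees in $G'$ are the target degrees, except in $V_0$, where the missing degree and the offset are at most $d\theta_v$. Taking first coordinates gives $|a_v(q^*)-a_v^*|\le d^{1+o(1)}\theta_v$, which proves the second assertion.

It follows that $\hat\ell_u=d\,\phi_u'(a_u(q^*))+\beta(t_u)-\beta(1)$ is within $d^{o(1)}\theta_u$ of $\ell_u$. Here we use that, for $u\in R_0$, replacing $t_u$ by $d$ changes $\alpha$ and $\beta$ by $\Ot(\theta_u)$. Now
\[
\rho_v(q^*)-\rho_v^*=\logit q_v^*+h_v(a_v(q^*))-\alpha(t_v)-\frac1d\sum_{u\in N_{G'}(v)}\big(\hat\ell_u+\beta(1)\big).
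\]
Take second coordinates in the estimate for the average state. Then use the definition of $\Psi$ if $v\notin R_0$, and that of $p_1$ if $v\in R_0$. In both cases the right-hand side has absolute value at most $d^{o(1)}(\theta+T\theta)_v$. This proves the first assertion. $\diamond$

\medskip
{\bf Claim B:} {\em With probability $1-o(1)$, the graph $G$ has the following property. For every $Y$, with $\mu$-probability at least $1-\exp(-d^{1/3})$, all vertices of $G'$ satisfy $|a_v-a_v^*|\le d^{1-\eps/5}$. Every such $x$ is good.}

\medskip
{\em Proof of Claim B:}
We first show that $\|\rho(\bar q)-\rho^*\|^2\le d^{1-\eps}$. If $\sigma>0$, Lemma~\ref{lem:expand} bounds the left-hand side by $\Ot(n/d^2)$, which suffices.

If $\sigma=0$, we apply Lemma~\ref{lem:explicit}, for which only the bound on $AA'$ needs checking. At most $d^{3.68}$ edges meet $U$ or a class with fewer than $d^{2.5}$ vertices. Deleting them changes $AA'$ by a matrix of squared Frobenius norm $O(d^{5.68})$. Each remaining edge of $A'$ was inserted with probability at most $d^{-3/2}$. So, with probability $1-o(1)$, all off-diagonal entries of the remaining product are $O(1)$. Its diagonal entries are at most $d$ and its entries sum to at most $nd^2$. Its squared Frobenius norm is therefore $O(nd^2)$, as required.

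Claim A and Lemma~\ref{lem:stable} now give $\|\bar q-q^*\|^2\le d^{1-\eps/2+o(1)}$. Hence $|\bar a_v-a_v^*|\le d^{1-\eps/4+o(1)}$ for all $v$. Lemma~\ref{lem:tools}(b) and a union bound complete the proof. $\diamond$

\medskip
Assume from now on that $G$ has this property. Let $Z_J$ be the sum, over all subsets $Q$ of the core, of the product of $F(|N_G(v)\cap(Q\cup S)|)$ over the core vertices $v\notin Q$. All of these factors are at least $1$.

\medskip
{\bf Claim C:} {\em We have $\ndp(G)=(1+o(1))\,\Zt_\emptyset Z_J$. All but an $o(1)$ fraction of the Nash subgraphs satisfy $S\subseteq P$.}

\medskip
{\em Proof of Claim C:}
For $v\in S\setminus Y$, taking expectations in the model for $Y$,
\[
\frac{\Zt_{Y\cup\{v\}}}{\Zt_Y}=\E\exp\Big(-\sum_{u\in N_G(v)\cap V_0}\partial f_{u,x_u}(a_u-1)\Big).
\]
There are at least $d/2$ summands, all non-negative by (F1). By Claim B and Lemma~\ref{lem:tools}(b), except with probability $2\exp(-d^{1/3})$, at least $(1/2-o(1))d$ of them have $x_u=0$ and $a_u\sim pd/9$. Each of those equals $(9k+o(1))(\ln d)/d$. So the ratio is at most $d^{-4k}$, and $\Zt_Y\le d^{-4k|Y|}\Zt_\emptyset$.

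Group the terms of Lemma~\ref{lem:ie} according to $Y=S\setminus Q$. The terms with $Y=\emptyset$ sum to $Z_J\sum_xw_\emptyset(x)$, which is $(1+o(1))\Zt_\emptyset Z_J$ by Lemma~\ref{lem:second}.

For general $Y$, each sink in $Y$ contributes a factor of absolute value at most $d^k$. Removing sinks from $Q$ does not increase the absolute value of any core factor. So the terms belonging to $Y$ have total absolute value at most
\[
d^{k|Y|}Z_J\sum_x|w_Y(x)|\le2d^{-3k|Y|}\,\Zt_\emptyset Z_J.
\]
As $|S|\le d^2$, the sum over $Y\ne\emptyset$ is $o(\Zt_\emptyset Z_J)$.

To count the Nash subgraphs in which a given sink $v$ lies in $D$, put $y_v=0$ and all other $y_u=1$ in Lemma~\ref{lem:ie}. Only sets $Y$ containing $v$ contribute, and the same bound gives $O(d^{-3})\ndp(G)$. A union bound over $S$ completes the proof. $\diamond$

\medskip
Every filler is adjacent to $d-1$ sinks, so Claim C proves the second statement of the theorem. Let $\mathrm{mc}(J)$ denote the size of a maximum cut of $J$.

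\medskip
{\bf Claim D:} {\em We have $\ln Z_J=\Lambda+m\psi\,\mathrm{mc}(J)+o(m|J|)$, where}
\[
\Lambda=|J|\,g(d)+m|E(J)|\Big(\psi_0+(d-2-k')\ln\binom{d-1}{k}\Big).
\]

{\em Proof of Claim D:}
Fix $X=Q\cap V(J)$. Each vertex of $V(J)\setminus X$ contributes $F(d-O(m))=(1+o(1))e^{g(d)}$.

Consider a connector with $j$ neighbours in $X$. Sum over the choices for it and its fillers, and divide by $\binom{d-1}{k}^{d-2-k'}$. The terms with the connector in $Q$ give $(d/(d-k))^{d-2-k'}=e^k+o(1)$. The others give the expectation of $F(k'+j+I)$, where $I$ is binomial with parameters $d-2-k'$ and $1/\binom{d-1}{k}$. This expectation tends to $\binom{k'+j}{k}-1+\one_{\{k=1\}}$. The total is thus $e^{\psi_j+o(1)}$.

Since $J$ is cubic, the choice of $m$ gives
\[
|X|\,g(d)=m\sum_{e\in E(J)}|e\cap X|\,\frac{\psi_2-\psi_0}{2}+O(|J|).
\]
The quantity $\psi_j-\psi_0-j(\psi_2-\psi_0)/2$ equals $\psi$ for $j=1$ and vanishes for $j=0,2$. So the logarithm of the contribution of $X$ is $\Lambda$ plus $m\psi$ times the size of the cut defined by $X$, with error $o(m|J|)$. There are only $2^{|J|}=e^{o(m|J|)}$ sets $X$, and the claim follows. $\diamond$

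\medskip
Let $c=\eps/25$, so that $n^c\le|J|$. Suppose that we can approximate $\ndp(G)$ within a factor $\exp(n^c)$. By Lemma~\ref{lem:tools}(c), we can also approximate $\Zt_\emptyset$ within a factor $2$. Claims C and D then determine $\mathrm{mc}(J)$ with additive error $o(|J|)$, in randomised polynomial time. As $\mathrm{mc}(J)\ge3|J|/4$, this implies ${\sf NP}\subseteq{\sf BPP}$, and hence {\sf NP}={\sf RP}.
\end{proof}

\section{Conclusion}\label{sec:conc}

For every fixed common capacity $k\ge1$, we have determined the complexity of approximately counting Nash subgraphs on each class $\cG(\nu,\sigma)$ with $\nu+2\sigma\ne3$. On the tractable side, a typical Nash subgraph gives every player about the same number of free-riding neighbours. On the other side, effects as small as $1/\delta$ can be accumulated until they force chosen players to ride free, and this is enough to encode {\sc Max-Cut}.

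Our proofs leave three questions open. (a) What happens on the line $\nu+2\sigma=3$? (b) Is exact counting {\sf \#P}-hard on the classes where we have an FPRAS? (c) Is there a deterministic approximation scheme on those classes?

\appendix

\section{Proof of Lemma \ref{lem:explicit}}\label{app}

Let $K_v$ be the clique containing $v$, and put $N'(v)=N(v)\setminus K_v$. Define $X_v=\sum_{u\in K_v}x_u$ and $X_v'=\sum_{u\in N'(v)}x_u$, so that $a_v=o_v+X_v+X_v'-x_v$.

Call a non-negative vector $\xi$ {\em small} if $\|\xi\|^2=\Ot(d^{2.7})$. Below, $\xi$ denotes a small vector that may change from line to line, and $\pm$ indicates an error bound. Small vectors are closed under addition, under multiplication by $\Ot(1)$, and under the maps $\xi\mapsto T\xi$ and $\xi\mapsto\sqrt{T\xi^2}$, where powers are taken entrywise.

The vectors $d^{-1/2}\one$ and $\one_W$ are small. Since $|\rho(p\one)|\le\Ot(1)(\one_W+T\one_W)$ entrywise, Lemmas~\ref{lem:stable} and~\ref{lem:expand} show that $|\bar q-p\one|$ is small. Hence so is $|\bar a/d-p\one|$. For $1\le j\le3$ we may therefore replace $f_{u,i}^{(j)}$ and $h_u^{(j)}$, evaluated at $\bar a_u$ or at $a_u+O(1)$, by $(1-i)g_j$ and $g_j$. The error in $L^2(\mu)$ is at most $\xi_ud^{-j}$.

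The vector $A\one_{N'(v)}$ is a column of $AA'$, and $A'\one_{K_v}$ is bounded entrywise by the corresponding column of $A'A+A'$. The hypothesis on $AA'$ thus gives
\begin{equation}\label{eq:codeg}
\|A\one_{N'(v)}\|+\|A'\one_{K_v}\|\le\xi_vd^{3/2}.
\end{equation}
Write $t=t_v$.

\medskip
{\bf Claim A:} $\Var(\lambda_v+\gamma_tX_v+\gamma_0X_v')\le\xi_v^2/d$.

\medskip
{\em Proof of Claim A:}
By Lemma~\ref{lem:tools}(a), it suffices to bound the expected squared norm of the vector $(H_{uv})_u+\gamma_t\one_{K_v}+\gamma_0\one_{N'(v)}$. Its entry at $u=v$ is $\Ot(1/d)$. For the other entries we use \eqref{eq:H}.

The terms with $z\in N'(v)$, together with those with $z\in K_v$ and $u\notin K_v$, form a vector of norm at most $\xi_vd^{-1/2}$, by \eqref{eq:codeg}. For $u\in K_v$, the terms with $z\in K_v$ sum to $(1-p)g_2t$, with $L^2$ error at most $\xi_v/d$. For $u\in N(v)$, the last term of \eqref{eq:H} equals $-2g_1$, with $L^2$ error at most $(\xi_u+\xi_v)/d$. The main terms cancel by the definition of $\gamma_t$ and $\gamma_0$. The squared errors sum to at most $\xi_v^2/d$. $\diamond$

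\medskip
{\bf Claim B:} {\em Up to errors $\pm\xi_vd$,}
\[
\Var X_v'=(d-t)\tau,\qquad \Cov(X_v',X_v)=0,\qquad \Var X_v=\frac{t\tau}{1+t\tau\gamma_t}.
\]

{\em Proof of Claim B:}
Conditioning on all coordinates other than $x_u$ gives, for every $\Gamma$,
\begin{equation}\label{eq:cov}
\Cov(x_u,\Gamma)=\E[m_u(1-m_u)\nabla_u\Gamma]+\Cov(m_u,\Gamma).
\end{equation}
Also, $\E[m_u(1-m_u)]=\tau\pm\xi_u$.

By Lemma~\ref{lem:mix}, the gradient of $\sum_{u\in N'(v)}m_u$ is bounded entrywise by $\Ot(1)(T+T^2)\one_{N'(v)}$. By \eqref{eq:codeg} and Lemma~\ref{lem:tools}(a), this sum has standard deviation at most $\xi_v\sqrt d$. Summing \eqref{eq:cov} over $u\in N'(v)$, with $\Gamma=X_v'$ and with $\Gamma=X_v$, gives the first two estimates.

For $u\in K_v$ we have $X_u=X_v$. So \eqref{eq:m}, Claim A and the second estimate, all applied at $u$, give $\Cov(m_u,X_v)=-\tau\gamma_t\Var X_v\pm\xi_u$. Summing \eqref{eq:cov} over $u\in K_v$, with $\Gamma=X_v$, yields
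\[
\Var X_v=t\tau-t\tau\gamma_t\Var X_v\pm\xi_vd.
\]
As $\gamma_t>0$, the third estimate follows. $\diamond$

\medskip
Together, the two claims give
\[
\Var a_v=M_0(t)\pm\xi_vd,\qquad \Cov(\lambda_v,a_v)=-M_1(t)\pm\xi_v,\qquad \Var\lambda_v=M_2(t)\pm\xi_v/d.
\]
Substituting into Lemma~\ref{lem:expand}, we obtain $\rho_v(\bar q)=\rho_v^*\pm\xi_v/d$. Hence $\|\rho(\bar q)-\rho^*\|^2=\Ot(d^{0.7})$. \qed

\end{document}
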